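# Global Fixed-Endpoint Control of Bloch Ensembles: Quasi-Polynomial Approximation for One rf Scale and NP-Hardness for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-energy controls for bilinear ensembles are usually computed by iterative methods, with no general bound on the work needed to approach a global optimum. We study this work for Bloch ensembles with prescribed initial states, targets and terminal tolerances. Normalize the duration to one, and let $S$ bound the number of spins, the Larmor frequencies and the optimal energy. If all spins have the same radio-frequency (rf) scale, a randomized algorithm solves the problem for arbitrary endpoints in time $\exp(O(\log^3S))$. Its control exceeds the globally minimal energy and the tolerances by at most $1/S$, and may start early by an arbitrarily small fixed fraction of the duration. With two fixed rational rf scales, however close, the same task is NP-hard. It remains so when energy, duration and tolerances may all be exceeded by a small fixed power of the number of spins. At fixed duration, approximating the energy is NP-hard even when all spins start at equilibrium and share one target. The hard instances have small flip angles.

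## 1. Introduction

Magnetic resonance and quantum technology regularly call for one input that moves a large population of slightly different systems between prescribed states. Slice selection in imaging, broadband excitation in spectroscopy and the design of robust qubit gates are all of this kind, and the energy of the input is often limited by heating. The standard model is an ensemble of Bloch systems. Its controllability has been studied in depth [2, 3]. Much less is known about the cost of computing its optimal controls.

Wang and Li [1] proposed to replace the bilinear ensemble by a sequence of linear ensembles, and they posed conditions under which the limit is globally optimal. Related iterations appear in [4, 5, 6], alongside gradient and pseudospectral methods [7, 8]. None of these works bounds the effort needed to come close to a global optimum for general endpoints, and exhaustive search over discretized pulses takes exponential time. The question behind [1], whether such problems admit a systematic and tractable global solution, is therefore not settled by them.

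When only the Larmor frequency is dispersed, more structure is available. The Shinnar–Le Roux transform represents pulses by polynomials [9], and inverse scattering gives the least energy for a profile prescribed at all frequencies, without a limit on duration [10]. The closest work to ours is the semidefinite relaxation of Ong et al. [11]. It was tight in most, but not all, of their experiments, and it has no a priori guarantee. On the negative side, hardness is known for bilinear systems whose matrices are part of the input [12], for digitized quantum controls [13], and for engineering interactions between subensembles [14]. These results do not concern uncoupled spins driven by an unconstrained field.

In this paper, we consider ensembles of the form

$$
\frac{d}{dt}X_j=\begin{bmatrix}0&-\omega_j&\eta_ju_1\\ \omega_j&0&-\eta_ju_2\\ -\eta_ju_1&\eta_ju_2&0\end{bmatrix}X_j,\qquad j=1,\dots,N, \tag{1.1}
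$$

where $X_j\in\mathbb R^3$ is a unit vector, $\omega_j$ is the Larmor frequency and $\eta_j>0$ is the rf scale. We show that the answer changes between one rf scale and two.

With one scale, arbitrary endpoints can be treated globally by a randomized algorithm, provided the control may start slightly early (Theorem 4.1). The running time is quasi-polynomial in the number of spins, the bandwidth, the energy and the inverse accuracy. No convexity, small flip angle, controllability of a linearization or initial guess is assumed.

With two scales, the problem is NP-hard even when energy, duration and tolerances are all relaxed by the factor $N^{1/200}$ (Theorem 5.2). At fixed duration, the energy is NP-hard to approximate within $N^{1/2}$ even for a common target (Theorem 5.4). Both reductions use small flip angles and specially chosen frequencies.

The paper is organized as follows. In Section 2, we relax the problem and solve the relaxation by a sweep over frequency. In Section 3, we prove a rounding theorem that turns the relaxed solution into a pulse, and in Section 4 we compare this pulse with the global optimum. Section 5 treats two rf scales. Examples are given in Section 6, and technical estimates are proved in the Appendix.

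## 2. Frequency sweep method for optimal control of Bloch ensembles

We write $u=u_1-iu_2$ and consider the problem

$$
\begin{aligned}
\min\quad &J(u)=\tfrac12\int|u(t)|^2dt,\qquad u\in L^2(0,1),\\
\text{s.t.}\quad &(1.1),\quad X_j(0)=X_j^0,\quad |X_j(1)-X_j^f|\le\varepsilon_j,\quad j=1,\dots,N,
\end{aligned}\tag{P1}
$$

where $\varepsilon_j\ge0$. Its infimum is denoted by $J^*$. A horizon $T$ is reduced to $1$ by replacing $\omega_j$ with $T\omega_j$ and $J$ with $TJ$.

A *control with lead $\kappa$* is a control on $[-\kappa,1]$, applied to spins that would pass through $X_j^0$ at time $0$ if left alone. Its energy is integrated over all of $[-\kappa,1]$. When the spins start at the equilibrium $e_3=(0,0,1)^T$, it is simply a pulse of duration $1+\kappa$.

Until the end of Section 4, we assume that

$$\eta_j=1,\qquad N\le S,\qquad |\omega_j|\le S,\qquad J^*\le S \tag{2.1}$$

for a given integer $S\ge2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb T$ for the unit circle. We will use Bernstein's inequality: the derivative of a trigonometric polynomial of degree $n$ is at most $n$ times its supremum.

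### 2.1. Hard-pulse representation

A unit vector $\psi=(\alpha,\beta)^T\in\mathbb C^2$ represents the state with $x_1+ix_2=2\bar\alpha\beta$ and $x_3=|\alpha|^2-|\beta|^2$. The dynamics (1.1) follow from

$$\dot\psi=\begin{bmatrix}0&-\eta\bar u/2\\ \eta u/2&i\omega\end{bmatrix}\psi. \tag{2.2}$$

A unitary matrix $U$ thus acts on states, and $|U\cdot X-U'\cdot X|\le2\|U-U'\|$. Following [9], we put

$$Z(z)=\begin{bmatrix}1&0\\0&z\end{bmatrix},\qquad R(v)=\exp\begin{bmatrix}0&-\bar v/2\\ v/2&0\end{bmatrix}.$$

**Lemma 2.1.** *Let $u$ act on $\ell$ consecutive intervals of length $h$, with $\ell h\le2$, and let $v_k$ be its integral over the $k$th interval. Put $W=R(v_\ell)Z\cdots R(v_1)Z$. The propagator $U$ of (2.2) with $\eta=1$ satisfies*

$$\|U-W(e^{i\omega h})\|\le h\,(4\omega^2+J(u)).$$

*Moreover, $W_{11}(0)=\prod_k\cos(|v_k|/2)$ and $\sum_k|v_k|^2\le2hJ(u)$, with equality if $u$ is constant on each interval.*

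*Proof:* See Appendix 8.1. □

To first order in $h$, the energy is therefore a linear function of $W$. The same coefficient serves as the objective in [11].

### 2.2. The relaxed problem

Set

$$n=S^4,\qquad h=1/n,\qquad M=n^2,\qquad\sigma=n^{-2},$$

and let $\delta\in(0,\sigma]$ be a parameter to be fixed in Section 4. Let $\zeta_k=e^{2\pi ik/M}$ for $1\le k\le M$, and assign spin $j$ to a point $\zeta_{k(j)}$ nearest to $e^{i\omega_jh}$.

For each $k$, take a $(\delta\sigma/M)$-net, in Frobenius norm, of the unitary matrices with determinant $\zeta_k^n$. Such a net can be built with $O((M/\delta\sigma)^3)$ points. Let $\mathcal Y_k$ consist of those net points $Y_k$ for which

$$|Y_k\cdot X_j^0-X_j^f|\le\varepsilon_j+20S^{-2}\quad\text{whenever }k(j)=k. \tag{2.3}$$

Let $\Pi$ be the orthogonal projection of $\mathbb C^M$ onto the samples at $\zeta_1,\dots,\zeta_M$ of polynomials of degree at most $n$. It acts entrywise on sequences $Y=(Y_1,\dots,Y_M)$ of matrices, for which we put $\|Y\|_F^2=\sum_k\|Y_k\|_F^2$. The relaxed problem is

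$$
\min\ Q(Y)=\delta^{-2}\|Y-\Pi Y\|_F^2-\frac1M\sum_{k=1}^M\operatorname{Re}(Y_k)_{11},\qquad\text{s.t. }Y_k\in\mathcal Y_k. \tag{P2}
$$

**Lemma 2.2.** *Problem (P2) is feasible, and $\min Q\le-1+hJ^*/4+3\sigma$.*

*Proof:* Take a feasible $u$ for (P1) with $J(u)\le J^*+h$, and form $W$ with $\ell=n$. The matrix $W(\zeta_k)$ is unitary with determinant $\zeta_k^n$. Let $Y_k$ be a nearest net point. By Lemma 2.1 and Bernstein's inequality, the propagator of spin $j$ is within

$$h(4S^2+S+1)+\pi n/M+\sigma\le10S^{-2}$$

of $Y_{k(j)}$. Hence (2.3) holds.

The samples of $W$ are fixed by $\Pi$, so the first term of $Q(Y)$ is at most $\sigma$. The mean of $W_{11}(\zeta_k)$ is $W_{11}(0)\ge1-\sum|v_k|^2/8\ge1-hJ(u)/4$. Passing to the net changes this mean by at most $\sigma$, and $h^2/4\le\sigma$. □

### 2.3. Sweep procedure

Problem (P2) is not convex, and it couples all frequencies. However, little information passes from one side of a frequency cut to the other. Let $\Pi_k$ be the block of $\Pi$ with rows $k+1,\dots,M$ and columns $1,\dots,k$.

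**Lemma 2.3.** *For every $k$ and every integer $p\ge1$, the block $\Pi_k$ is within $M2^{-p}$, in operator norm, of a matrix of rank $O(p\log M)$.*

*Proof:* See Appendix 8.2. The argument is the multipole expansion of [15]. □

We combine this fact with list trimming, as used for the knapsack problem [16]. For a prefix $Y'=(Y_1,\dots,Y_k)$, call $Q(Y',0)$ its *cost* and $\Pi_kY'$ its *field*. Put $\rho=\sigma\delta^2/(3M^{3/2})$. Starting from the empty prefix, perform the following steps for $k=1,\dots,M$.

1. Extend every retained prefix by every element of $\mathcal Y_k$.
2. Scan the extensions in order of increasing cost. Retain one only if its field is farther than $\rho$ from the fields of all those already retained at this stage.

At $k=M$ the field is empty, so only a cheapest sequence is retained.

**Theorem 2.4.** *The sweep returns a feasible $Y$ with $Q(Y)\le\min Q+\sigma$, in time $\exp\big(O(\log M\,\log^2(M/\delta))\big)$.*

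*Proof:* For a prefix $Y'$ and a completion $Y''$,

$$Q(Y',Y'')=Q(Y',0)+Q(0,Y'')-2\delta^{-2}\operatorname{Re}\langle Y'',\Pi_kY'\rangle,$$

and $\|Y''\|_F\le\sqrt{2M}$. A discarded prefix can therefore be replaced by a retained one, with the same completion, at an extra cost of at most $2\delta^{-2}\rho\sqrt{2M}\le\sigma/M$. Start from a minimizer and make at most one replacement at each stage. This proves the bound on $Q$.

By Lemma 2.3, there is a matrix $\tilde\Pi_k$ of rank $r=O(\log M\log(M/\rho))$ with $\|\Pi_k-\tilde\Pi_k\|\le\rho/(4\sqrt{2M})$. The vectors $\tilde\Pi_kY'$ of the retained prefixes are $\rho/2$-separated. They lie in a ball of radius $2\sqrt{2M}$ in a space of real dimension $8r$. Comparing volumes shows that at most $(C\sqrt M/\rho)^{8r}$ prefixes are retained at each stage. The total work is polynomial in this number and in $M/\delta$. □

## 3. Synthesis of a pulse from the relaxed solution

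The sweep yields a matrix polynomial that is only nearly unitary. The inverse Shinnar–Le Roux recursion, also called layer stripping, factors an exactly unitary polynomial into pulses. Its general error analysis requires exponentially accurate data [17], which would make the sweep exponentially slow. The stability theorem of [18] avoids this by assuming that one entry has no zeros in the closed disc; see also [19]. We cannot make that assumption.

We instead perturb the data at random, in the spirit of smoothed analysis [20], and run the recursion for a few more steps. The conclusion concerns the synthesized matrix, rather than the individual pulses.

**Theorem 3.1.** *For each $\theta\in(0,1/2]$ there is $C_\theta\ge1$ with the following property. Let $n\ge2$ and $m$ be integers with $\theta n\le m\le n$, and let $0<\sigma\le1/2$. Let $V$ be a $2\times2$ matrix polynomial of degree at most $n$ such that*

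$$\|V^*V-I\|\le(\sigma/n)^{C_\theta},\qquad|\det V-z^n|\le(\sigma/n)^{C_\theta}\qquad\text{on }\mathbb T.$$

*Then there are $R_0,\dots,R_{n+m}\in\mathrm{SU}(2)$ such that*

$$\|R_{n+m}Z\cdots R_1ZR_0-VZ^m\|\le\sigma\quad\text{on }\mathbb T. \tag{3.1}$$

*A randomized algorithm finds them with probability at least $1/2$, in time polynomial in $n$ and $\log(1/\sigma)$.*

*Proof:* Constants may depend on $\theta$. We use the scales

$$\tau=c_1\sigma^2/n,\qquad\lambda=c_2\tau^6/n^2,\qquad\mu=(\sigma/n)^{C_\theta/2},$$

where $c_1,c_2$ are small and $C_\theta$ is large. In particular, $\mu\le\lambda\le\tau$. By the maximum principle, $\|V\|\le2$ and $|\det V-z^n|\le\mu^2$ in the closed unit disc.

*Step 1: Random shears.* Choose $s,t$ independently and uniformly in the complex disc of radius $\tau$, and define

$$\begin{bmatrix}a&c\\b&d\end{bmatrix}=\begin{bmatrix}1&s\\0&1\end{bmatrix}V\begin{bmatrix}1&0\\t&1\end{bmatrix}.$$

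The determinant is unchanged, and each entry is bounded by $C\|V(z)\|$. Bernstein's inequality and the maximum principle give $|a'|\le Cn$ in the closed disc.

For $0<\gamma<2$ and $p,q\in\mathbb C$,

$$\mathbb E\,|p+qs|^{-\gamma}\le C_\gamma\big(\tau\max(|p|,|q|)\big)^{-\gamma}.$$

Indeed, $|p+qs|\ge|p|/2$ if $|q|\le|p|/2$, and otherwise we use $\mathbb E|s+p/q|^{-\gamma}\le\mathbb E|s|^{-\gamma}$. Apply this bound to $a=(V_{11}+tV_{12})+s(V_{21}+tV_{22})$, first in $s$, and then in $t$ to the row containing the largest entry of $V(z)$. Markov's inequality gives

$$\mathbb P\big(|a(z)|\le y\big)\le C_\gamma\left(\frac{y}{\tau^2\|V(z)\|}\right)^\gamma. \tag{3.2}$$

Use (3.2) with $\gamma=3/2$ and $y=3\lambda$ at $O(n/\lambda)$ equally spaced points of $\mathbb T$, where $\|V\|\ge1/2$. It follows that

$$|a|\ge2\lambda\quad\text{on }\mathbb T, \tag{3.3}$$

except with probability $Cn\lambda^{1/2}\tau^{-3}\le1/8$.

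*Step 2: A sum of residues.* Choose $\xi,\xi'$ uniformly in the disc of radius $\mu$, independently of each other and of $s,t$. Put

$$A=a-\xi,\qquad B=b-\xi',\qquad g=z^m(Ad-Bc-z^n).$$

In the closed disc,

$$|g(z)|\le C\mu|z|^m(\mu+\|V(z)\|). \tag{3.4}$$

Almost surely, $A(0)\ne0$, the zeros of $A$ are simple, and $B$ vanishes at none of them. We estimate

$$\Sigma=\sum_{|\zeta|<1,\ A(\zeta)=0}\frac{|g(\zeta)|}{|A'(\zeta)B(\zeta)|}.$$

At such a zero, $|a(\zeta)|\le\mu$. The determinant condition then gives $|\zeta|^n\le C(\mu+|b(\zeta)|)$. Also, $\mathbb E_{\xi'}|b-\xi'|^{-1}\le C/(\mu+|b|)$. Since $m\ge\theta n$,

$$\mathbb E_{\xi'}\frac{|\zeta|^m}{|B(\zeta)|}\le C(\mu+|b(\zeta)|)^{\theta-1}\le C\mu^{\theta-1}. \tag{3.5}$$

This is where the extra $m$ steps are used.

Let $D=\{z:|z|<1,\ |a(z)|\le\mu\}$. Combine (3.4) and (3.5), and average over $\xi$ by the substitution $\xi=a(z)$, whose Jacobian is $|a'|^2$. With integrals taken with respect to area,

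$$\mathbb E_{\xi,\xi'}\Sigma\le C\mu^{\theta-2}\int_D(\mu+\|V\|)\,|a'|.$$

Because $\deg a\le n$, we have $\int_D|a'|^2\le\pi n\mu^2$. By (3.2) with $\gamma=2-\theta$,

$$\mathbb E_{s,t}\int_D(\mu+\|V\|)^2\le C\tau^{-4}\mu^{2-\theta}.$$

The Cauchy–Schwarz inequality now yields $\mathbb E\Sigma\le C\sqrt n\,\tau^{-2}\mu^{\theta/2}$. Thus, with probability at least $3/4$, both (3.3) and

$$\Sigma\le8C\sqrt n\,\tau^{-2}\mu^{\theta/2} \tag{3.6}$$

hold. We assume this from now on.

*Step 3: Correction of the determinant.* Summing over the same zeros, define

$$x(z)=\sum_\zeta\frac{g(\zeta)}{A'(\zeta)B(\zeta)}\,\frac{A(z)}{z-\zeta},\qquad y=\frac{Bx-g}{A}.$$

We have $B(\zeta)x(\zeta)=g(\zeta)$ at each zero, and $|A|\ge\lambda$ on $\mathbb T$. Hence $y$ is holomorphic near the closed disc. On $\mathbb T$,

$$|x|\le Cn\Sigma,\qquad|y|\le C(n\Sigma+\mu)/\lambda.$$

By (3.6), both bounds are at most $\tau$ when $C_\theta$ is large enough. The holomorphic matrix

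$$F=\begin{bmatrix}A&z^mc+x\\B&z^md+y\end{bmatrix}$$

therefore satisfies $\|F-VZ^m\|\le C\tau$ on $\mathbb T$. Since $Ay-Bx=-g$, its determinant is exactly $z^{n+m}$.

*Step 4: Layer stripping.* Put $F_{n+m}=F$. Suppose that $F_k$ is holomorphic, that $\det F_k=z^k$, and that the first column $(p,q)^T$ of $F_k(0)$ is nonzero. Set

$$R_k=\frac1{\sqrt{|p|^2+|q|^2}}\begin{bmatrix}p&-\bar q\\q&\bar p\end{bmatrix}.$$

Then $R_k^{-1}F_k(0)$ is upper triangular, with first entry $\sqrt{|p|^2+|q|^2}$. If $k\ge1$, its determinant is zero, so its second row vanishes. Hence $F_{k-1}=Z^{-1}R_k^{-1}F_k$ is holomorphic and has determinant $z^{k-1}$. The norm of the first column at $0$ has not decreased.

We arrive at $F=\tilde WG$, where $\tilde W=R_{n+m}Z\cdots ZR_0$ and $\det G=1$. The matrix $G(0)$ is upper triangular with positive first entry, so $\operatorname{tr}G(0)\ge2$. Since $\tilde W$ is unitary on $\mathbb T$, integration with respect to normalized arc length gives

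$$\int\|F-\tilde W\|_F^2=\int\|G-I\|_F^2=\int\|F\|_F^2-2\operatorname{tr}G(0)+2\le C\tau.$$

Consequently, $\int\|\tilde W-VZ^m\|_F^2\le C\tau$. This difference is a polynomial of degree at most $2n$, so its squared supremum is at most $C(2n+1)\tau\le\sigma^2$. This proves (3.1).

*Step 5: Computation.* The matrices $R_k$ depend only on the first column $(A,B)^T$, so $x$ and $y$ are never computed. Except with probability $1/100$, we have $|A(0)|\ge\mu/10$. All normalizing denominators in Step 4 are then at least $\mu/10$, and each step amplifies errors in the coefficients by at most $C/\mu$. It suffices to carry the data, the random numbers and the arithmetic to $O(n\log(1/\mu))$ bits. □

## 4. Global optimality of the synthesized control

We now combine the sweep with the synthesis procedure.

**Theorem 4.1.** *Fix $\kappa\in(0,1]$. There is a randomized algorithm that, given $S$ and an instance of (P1) satisfying (2.1), runs in time $\exp(O_\kappa(\log^3S))$. With probability at least $1/2$, it returns a piecewise constant control with lead $\kappa$ such that*

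$$J(u)\le J^*+\frac1S,\qquad|X_j(1)-X_j^f|\le\varepsilon_j+\frac1S,\quad j=1,\dots,N.$$

*Proof:* We may increase $S$, so assume that it is large in terms of $\kappa$. Take $\theta=\kappa/2$, $m=\lceil\theta n\rceil$ and $\delta=(\sigma/n)^{C_\theta}/6$. Then $\log(M/\delta)=O_\kappa(\log S)$. By Lemma 2.2 and Theorem 2.4, the sweep finds, within the stated time, a feasible $Y$ with

$$Q(Y)\le-1+hJ^*/4+4\sigma<0.$$

The second term of $Q$ is at least $-1$, so $\|Y-\Pi Y\|_F\le\delta$. Let $V$ be the polynomial of degree at most $n$ with samples $\Pi Y$. Since $\Pi$ preserves means,

$$\operatorname{Re}V_{11}(0)\ge1-hJ^*/4-4\sigma. \tag{4.1}$$

At the points $\zeta_k$, both $\|V^*V-I\|$ and $|\det V-z^n|$ are at most $3\delta$. By Bernstein's inequality and $M\ge4\pi n$, they are at most $6\delta$ on $\mathbb T$. Theorem 3.1 therefore supplies $\tilde W$ with $\|\tilde W-VZ^m\|\le\sigma$ on $\mathbb T$, and hence also at $0$.

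Every element of $\mathrm{SU}(2)$ is a product $R(v)D$ with $|v|\le\pi$ and $D$ diagonal. Diagonal matrices commute with $Z$, so we can move them to the right and write

$$\tilde W=R(v_{n+m})Z\cdots ZR(v_0)D,\qquad D=\operatorname{diag}(e^{i\phi},e^{-i\phi}).$$

Evaluating at $0$ and using (4.1), we obtain

$$\cos\phi\prod_k\cos(|v_k|/2)\ge1-y,\qquad y=hJ^*/4+5\sigma=O(S^{-3}). \tag{4.2}$$

In particular, $\cos\phi\ge1-y$, and so $\|D-I\|=O(S^{-3/2})$.

Let $u$ take the values $v_0/h,\dots,v_{n+m}/h$ on consecutive intervals of length $h$ from $-(m+1)h$ to $1$, and let it vanish earlier. We have $(m+1)h\le\kappa$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, (4.2) gives

$$J(u)=\frac1{2h}\sum_k|v_k|^2\le-\frac4h\log(1-y)\le J^*+O(S^{-2}).$$

The hard-pulse matrix of $u$ is $\tilde WD^{-1}Z$. At time $-(m+1)h$, spin $j$ is in the state $Z^{-m-1}\cdot X_j^0$, where $z=e^{i\omega_jh}$. By Lemma 2.1, the unitary matrix that takes $X_j^0$ to $X_j(1)$ is therefore within $O(S^{-2})$ of $\tilde WZ^{-m}D^{-1}$. This matrix is within $O(S^{-3/2})$ of $V(z)$, which is within $O(1/n)$ of $Y_{k(j)}$. By (2.3), the terminal error is at most $\varepsilon_j+O(S^{-3/2})$. □

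**Remark 1 (Precision and verification).** The comparisons in the sweep tolerate errors of size $S^{-C}$ for large $C=C(\kappa)$. Thus $O_\kappa(\log S)$ bits of the data and of the arithmetic suffice there, and the time bound counts bit operations. The success of the synthesis can be tested from the coefficients of $\tilde W-VZ^m$, so repetition makes the failure probability as small as desired.

**Corollary 4.2.** *Theorem 4.1 also holds for a continuum of spins with $\eta=1$ and $J^*\le S$, whose frequencies fill at most $S$ compact intervals in $[-S,S]$. Here $X^0(\omega)$, $X^f(\omega)$ and $\varepsilon(\omega)$ are assumed to be $S$-Lipschitz on each interval and computable in polynomial time.*

*Proof:* Sample the intervals with spacing at most $1/(20S^2)$, and apply the theorem with $50S^3$ in place of $S$. Sampling cannot increase $J^*$. For any control with lead $\kappa\le1$, the rotation from $X^0(\omega)$ to $X(1,\omega)$ is $3$-Lipschitz in $\omega$. The terminal error minus the tolerance is therefore $(3+3S)$-Lipschitz on each interval, and the bound extends from the samples. □

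## 5. Optimal control of ensembles with rf inhomogeneity

In this section, we fix two distinct positive rationals $\eta',\eta''$ and allow $\eta_j\in\{\eta',\eta''\}$. Constants may depend on these two numbers. All spins start at $e_3$, and we shift time so that the control ends at $t=0$.

Two spins with the same frequency and different rf scales separate the linear response from the cubic response. The cubic response mixes distant frequencies, and we use it to encode combinatorial constraints.

### 5.1. Third-order response

Let $w=(x_1+ix_2)/(1+x_3)=\beta/\alpha$ be the stereographic coordinate. On the upper hemisphere, $|w-w'|\le|X-X'|\le2|w-w'|$. We specify targets by this coordinate, and write $\hat v(\omega)=\int v(t)e^{-i\omega t}dt$.

**Lemma 5.1.** *Let $u=2av$, where $a>0$ and $a\|v\|_1$ is sufficiently small. Put $f(t)=v(t)e^{-i\omega t}$, $F(t)=\int_{-\infty}^tf$ and $\Gamma_v(\omega)=\int\bar fF^2$. The final state of the spin $(\omega,\eta)$ satisfies*

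$$w=\eta a\,\hat v(\omega)+(\eta a)^3\Gamma_v(\omega)+O\big((a\|v\|_1)^5\big),\qquad|\Gamma_v(\omega)|\le\|v\|_1^3.$$

*Proof:* By (2.2), $y=e^{-i\omega t}\beta/\alpha$ solves $\dot y=\eta a(f+\bar fy^2)$ and starts at zero. Thus $|y|\le\tan(\eta a\|v\|_1)$, and $y=\eta aF+O((a\|v\|_1)^3)$. Substitute this into the equation and integrate. □

Put $\chi=\eta'\eta''(\eta'+\eta'')$ and $\chi'=\eta'^2+\eta'\eta''+\eta''^2$. The two equations $\eta a\hat v+(\eta a)^3\Gamma=w^f$, for $\eta\in\{\eta',\eta''\}$, have the unique solution

$$\hat v=\frac{\chi'w^f}{\chi a},\qquad\Gamma=-\frac{w^f}{\chi a^3}. \tag{5.1}$$

Errors of size $\varepsilon$ in these equations change $\Gamma$ by $O(\varepsilon/a^3)$.

**Remark 2 (Rational data).** The reductions below have a size parameter $L$, which can be assumed large by padding. Their data are rounded to rationals with $O(\log L)$ bits. The final state under a pulse of duration $T$ is $T$-Lipschitz in $\omega$, so rounding can be made to change every error by less than a tenth of its tolerance. This is harmless: the controls that we construct have errors $o(\varepsilon_j)$, and the converse arguments use only the order of the errors.

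### 5.2. Frequency-dependent targets

**Theorem 5.2.** *Consider instances of (P1), together with a number $E$, in which $X_j^0=e_3$, the target depends only on $\omega_j$, and*

$$\eta_j\in\{\eta',\eta''\},\qquad|\omega_j|\le N,\qquad\varepsilon_j,E\in[N^{-3},1].$$

*With $c=1/200$, it is NP-hard to distinguish the following cases.*

*(a) $J^*\le E$.*

*(b) No control of duration at most $N^c$ and energy at most $N^cE$ has terminal errors at most $N^c\varepsilon_j$ for all $j$.*

For a single rf scale, Theorem 4.1 with $S=N^3$ distinguishes these same cases in randomized quasi-polynomial time.

We reduce from three-dimensional matching, which is NP-complete [21]. Given $\mathcal T\subset\{0,\dots,r-1\}^3$, it asks for a subset in which each value occurs exactly once in each coordinate.

Let $r_1,r_2,r_3$ be the pairwise coprime numbers $2r-1,2r,2r+1$, and let $L=r_1r_2r_3$. The Chinese remainder theorem identifies $\mathcal T$ with a subset of $\{0,\dots,L-1\}$. A matching exists if and only if there are signs $s_k=\pm1$, $k\in\mathcal T$, such that

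$$\sum_{k\in\mathcal T,\ k\equiv l\ (r_d)}s_k=n_{d,l}:=2\cdot\mathbf 1_{l<r}-\#\{k\in\mathcal T:k\equiv l\ (r_d)\} \tag{5.2}$$

for $d=1,2,3$ and $0\le l<r_d$.

Let $\mathcal N$ be the set of integers $\nu\in(-L/2,L/2]$ divisible by some $L/r_d$. For such $\nu$ and $d$, put

$$\hat s(\nu)=\sum_{k\in\mathcal T}s_ke^{2\pi i\nu k/L},\qquad t_\nu=\sum_ln_{d,l}e^{2\pi i\nu l/L}.$$

Only $\nu=0$ belongs to several values of $d$, and each gives $t_0=2r-|\mathcal T|$. If (5.2) holds, then $\hat s(\nu)=t_\nu$ on $\mathcal N$. Otherwise, Fourier inversion modulo $r_d$ shows that

$$|\hat s(\nu)-t_\nu|\ge1\quad\text{for some }\nu\in\mathcal N. \tag{5.3}$$

Let $\varphi(x)=\exp(-1/(x(1-x)))$ on $(0,1)$, extended by zero. Define the following functions, supported in $[-1,0]$:

$$\varphi_k(t)=\varphi(-Lt-k),\qquad p=\sum_{k\in\mathcal T}\varphi_k,\qquad q_s=\sum_{k\in\mathcal T}s_k\varphi_k.$$

Then

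$$\widehat{p^2q_s}(2\pi\nu)=c_\nu\hat s(\nu),\qquad c_\nu=\frac1L\int_0^1\varphi(x)^3e^{2\pi i\nu x/L}dx. \tag{5.4}$$

For $|\nu|\le L/2$, we have $L|c_\nu|\ge\int_0^1\varphi(x)^3\sin(\pi x)\,dx>0$.

The transforms of $p$, $q_s$, $p^3$ and $p^2q_s$ are $O_m((1+|\xi|/L)^{-m})$ for every $m$. Their tails beyond $|\xi|=L^2$ are thus *negligible*, meaning smaller than every power of $1/L$. In particular, let $p_0$ be the part of $p$ with frequencies $|\xi|<L^2$. Then $p-p_0$ is negligible in $L^2$ and in supremum norm.

Set

$$\Lambda=2\pi L^{12},\quad\Omega=L^{48},\quad a=L^{-108},\quad K=[-\Omega,\Omega]\setminus(\Lambda-L^2,\Lambda+L^2).$$

**Lemma 5.3.** *Suppose that $v$ is supported in $[-L,0]$, that $\|v\|_2^2\le L$, and that $|\hat v-\hat p|\le L^3a$ on $K$. Define $q$ by $\hat q(\xi)=\hat v(\Lambda+\xi)\mathbf 1_{|\xi|<L^2}$. Then, for $|\xi|\le3L^2$,*

$$
\begin{aligned}
\Lambda^2\Gamma_v(2\Lambda+\xi)&=-\widehat{q^2p}(\xi)+O(L^{-6}),\\
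\Lambda^2\Gamma_v(-\Lambda+\xi)&=-\widehat{p^2\bar q}(\xi)+O(L^{-6}).
\end{aligned}
$$

*Proof:* See Appendix 8.3. □

*Proof of Theorem 5.2:* The frequencies of the ensemble are the points of $K\cap2\pi a\mathbb Z$. Those within $3L^2$ of $2\Lambda$, and the points $-\Lambda+2\pi\nu$ with $\nu\in\mathcal N$, are called *test frequencies*. At these points, define

$$H(2\Lambda+\xi)=\widehat{p^3}(\xi),\qquad H(-\Lambda+2\pi\nu)=c_\nu t_\nu.$$

The spins are placed as follows.

- Each test frequency carries two spins, with scales $\eta'$ and $\eta''$, target $\chi a^3\Lambda^{-2}H(\omega)$ and tolerance $a^3\Lambda^{-2}L^{-5}$.
- Every other frequency carries one spin, with scale $\eta'$, target $\eta'a\hat p(\omega)$ and tolerance $a^2$.

Take $E=2a^2$. The instance is computable in polynomial time, and $N\sim L^{156}/\pi$. The stated bounds on the data hold, and $N^c\le L$.

Suppose first that a matching exists, and let $s$ solve (5.2). Take $u=2av$ with

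$$v=p+q_se^{i\Lambda t}+\chi'a^2\Lambda^{-2}\big(p^3e^{2i\Lambda t}+p^2q_se^{-i\Lambda t}\big).$$

Then $\|v\|_2\le1$, so $J(u)\le E$. On $K$ we have $\hat v-\hat p=O(a^2)$, so the single spins have errors $O(a^3)$. Lemma 5.3 applies, with $q-q_s$ negligible. By (5.4), at each test frequency,

$$\Gamma_v=-\Lambda^{-2}(H+O(L^{-6})),$$

while $\hat v=\chi'a^2\Lambda^{-2}H$ up to a negligible term. By Lemma 5.1 and (5.1), the paired spins have errors $O(a^3\Lambda^{-2}L^{-6})$. Hence (a) holds.

Conversely, suppose that a control $u=2av$ violates (b). Then $v$ is supported in $[-L,0]$, with $\|v\|_2^2\le L$ and $\|v\|_1\le L$. Lemma 5.1 gives $\hat v-\hat p=O(La)$ at every frequency of the ensemble. This includes the test frequencies, where $\hat p$ is negligible and the target is $O(a^3)$. Since $|\hat v'|\le L^2$, the hypothesis of Lemma 5.3 holds on all of $K$.

Applying (5.1) to the paired spins and then Lemma 5.3, we find

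$$\widehat{q^2p}(\xi)=\widehat{p^3}(\xi)+O(L^{-4}),\qquad\widehat{p^2\bar q}(2\pi\nu)=c_\nu t_\nu+O(L^{-4}) \tag{5.5}$$

for grid points $|\xi|\le3L^2$ and for $\nu\in\mathcal N$.

The first relation extends to all $|\xi|\le3L^2$, because both transforms are $O(L)$-Lipschitz. Replacing $p$ by $p_0$ changes $q^2p-p^3$ negligibly, both in $L^1$ and uniformly, since $\|q\|_2^2\le L$ and $\|q\|_\infty=O(L^{3/2})$. The function $q^2p_0-p_0^3$ has spectrum in $[-3L^2,3L^2]$. Fourier inversion therefore gives

$$e:=\|q^2p-p^3\|_\infty=O(L^{-2}).$$

It follows that $|p^2q-p^3|\,|p^2q+p^3|\le ep^3$. The larger factor is at least $p^3$, so $p^2q$ is everywhere within $e$ of $p^3$ or of $-p^3$. On the interval where $\varphi_k^3>e$, these alternatives exclude each other, and continuity selects a single sign $s_k$. Where $p^3\le e$, either sign gives an error of at most $3e$. Thus

$$\|p^2\bar q-p^2q_s\|_\infty\le3e.$$

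Both functions are supported in $[-1,0]$. By (5.4) and (5.5), $|\hat s(\nu)-t_\nu|=O(1/L)$ on $\mathcal N$. For large $L$, (5.3) forces $s$ to solve (5.2), so a matching exists. □

### 5.3. A special case: excitation to a common target

At fixed duration, the targets and tolerances need not vary across the ensemble.

**Theorem 5.4.** *Consider instances of (P1) with $\eta_j\in\{\eta',\eta''\}$ in which all spins start at $e_3$ and have the same target and the same tolerance $\varepsilon$. It is NP-hard to distinguish $J^*\le E$ from $J^*>N^{1/2}E$. This holds with $|\omega_j|$, $1/\varepsilon$ and $1/E$ bounded by a fixed power of $N$. The target is part of the input, and its flip angle is polynomially small.*

We reduce from positive one-in-three satisfiability, which is NP-complete [21]. Given triples $c$ of distinct indices $j$, it asks for signs with $\sum_{j\in c}s_j=1$ for every triple. Let $L$ bound the total number of indices and triples.

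Introduce complex unknowns $x_0,x_j,y_0,y_j,z_0,z_j$, and $y_{cj}$ for $j\in c$. Consider the equations

$$
\begin{gathered}
x_0\bar y_0z_0=1,\qquad x_j\bar y_jz_0=1,\qquad x_0\bar y_jz_j=1,\qquad x_j\bar y_0z_j=1,\\
x_0\bar y_{cj}z_0=1,\qquad\sum_{j\in c}x_j\bar y_{cj}z_0=1.
\end{gathered}\tag{5.6}
$$

Satisfying signs give a solution, with $x_j=y_j=z_j=s_j$ and all other unknowns equal to $1$.

Conversely, suppose that (5.6) holds with all coefficients and right sides changed by $o(1)$. For $s_j=x_j\bar y_0z_0$, we have

$$s_j^2=\frac{(x_j\bar y_jz_0)(x_j\bar y_0z_j)(x_0\bar y_0z_0)}{x_0\bar y_jz_j},\qquad x_j\bar y_{cj}z_0=s_j\frac{x_0\bar y_{cj}z_0}{x_0\bar y_0z_0}.$$

Hence $s_j=\pm1+o(1)$, and the nearest signs satisfy every triple.

Choose positive integers $A_j,B_j,C_j,D_c$ that satisfy no nontrivial integer relation whose coefficients have absolute sum at most $8$. A greedy choice excludes at most $8(6L+1)^7$ values at each step, so they can be taken below $L^8$. Multiply them all by $2L^2$, and now set $\Lambda=2L^{12}$. Assign to the unknowns the following frequencies, which we call *tones*.

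| Unknown | $x_0$ | $x_j$ | $y_0$ | $y_j$ | $y_{cj}$ | $z_0$ | $z_j$ |
|---|---|---|---|---|---|---|---|
| Tone | $\Lambda$ | $\Lambda+A_j$ | $4\Lambda$ | $4\Lambda-B_j$ | $4\Lambda-D_c+A_j$ | $3\Lambda$ | $3\Lambda+C_j$ |

The frequency of a monomial $x\bar yz$ is the alternating sum of its three tones. All monomials in an equation $e$ of (5.6) have the same frequency $\omega_e$. In the order listed, these frequencies are

$$0,\quad A_j+B_j,\quad B_j+C_j,\quad A_j+C_j,\quad D_c-A_j,\quad D_c.$$

By the absence of short relations, they are distinct, and no other monomial $x\bar yz$ has one of these frequencies.

Rescale the control interval to $[-2\pi,0]$, and put $\Omega=L^{300}$ and $\rho=1/\Omega$. Let $\mathcal I$ consist of the tones and the integers $\omega_e+1$. The ensemble has a spin of scale $\eta'$ at every integer in $[-\Omega,\Omega]\setminus\mathcal I$ and at every $\omega_e+\rho$. It also has a spin of scale $\eta''$ at every $\omega_e$. Thus $N\sim2\Omega$.

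For $v=\sum_kv_ke^{ikt}$ on $[-2\pi,0]$, we have

$$\hat v(k)=2\pi v_k,\qquad\hat v(\omega_e+\rho)=(1-e^{2\pi i\rho})\sum_k\frac{v_k}{i(k-\omega_e-\rho)}. \tag{5.7}$$

We write the coefficient $v_k$ at each tone as $(3/4\pi)^{1/3}$ times the corresponding unknown.

**Lemma 5.5.** *If $\|v\|_2^2\le\Omega^{0.6}$ and $|\hat v|\le\Omega^{-3}$ at every frequency of the ensemble, then, for each equation $e$,*

$$-\Lambda^2\Gamma_v(\omega_e)=\sum_{x\bar yz\text{ in }e}\big(1+O(1/L)\big)x\bar yz+O(1/L).$$

*Proof:* See Appendix 8.4. □

*Proof of Theorem 5.4:* Take

$$a=\Omega^{-2},\qquad w^f=\chi a^3\Lambda^{-2},\qquad\varepsilon=w^fL^{-1/2},\qquad E=2a^2L^2.$$

Suppose that a feasible $u=2av$ has $J(u)\le2N^{1/2}E$. Then $\|v\|_2^2\le\Omega^{0.6}$. By Lemma 5.1, $|\hat v|=O(a^2\Omega^{0.9})\le\Omega^{-3}$ at every frequency of the ensemble. By (5.1), $-\Lambda^2\Gamma_v(\omega_e)=1+O(L^{-1/2})$. Lemma 5.5 now gives an approximate solution of (5.6), and hence satisfying signs. Thus $J^*>N^{1/2}E$ when no such signs exist.

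For the converse, we need an interpolation property. A trigonometric polynomial of degree $\Omega$ can be given arbitrary coefficients at the tones, and arbitrary values of $\hat v$ at the frequencies of the ensemble. Indeed, the integer frequencies determine all remaining coefficients except the $v_{\omega_e+1}$. For these, (5.7) is a linear system with diagonal entries $1/(1-\rho)$ and off-diagonal absolute row sums $O(1/L)$, because the $\omega_e$ are $2L^2$-separated. If the tone coefficients are bounded by $\beta'$ and the prescribed values by $\beta$, then $v_{\omega_e+1}=O(\beta'L/\Lambda+\beta\Omega)$.

Given satisfying signs, choose $v^0$ whose tones represent the solution of (5.6) described above, with $\hat v^0=0$ on the ensemble. Then $\|v^0\|_2^2=O(L)$, and Lemma 5.5 gives $\Gamma_{v^0}(\omega_e)=-\Lambda^{-2}(1+O(1/L))$.

Next choose $v^1$ with zero tone coefficients and

$$\hat v^1(\omega)=\frac{w^f}{\eta'a}-(\eta'a)^2\Gamma_{v^0}(\omega)=O(a^2L^{3/2})$$

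on the ensemble. Then $\|v^1\|_2=O(a^2L^2\Omega)$. For $v=v^0+v^1$, it follows that $\Gamma_v-\Gamma_{v^0}=O(\Omega^{-2})$ uniformly.

By Lemma 5.1, every spin of scale $\eta'$ ends within $O(a^3\Omega^{-2})$ of the target. By (5.1), every spin of scale $\eta''$ ends within $O(w^f/L)$ of it. These errors are $o(\varepsilon)$, and $J(2av)=O(a^2L)\le E$. □

**Remark 3 (Iterative linearization).** Unless $\mathrm P=\mathrm{NP}$, no deterministic method that solves polynomially many linear ensemble problems, with polynomial work for each, can approximate the minimum energy within $N^{1/2}$ on all the instances of Theorem 5.4. Likewise, Theorem 4.1 cannot extend to two rf scales unless NP has randomized quasi-polynomial algorithms.

## 6. Examples

We indicate how three standard design problems fall under Section 4. In each case, $\eta=1$ and $S$ must bound the optimal energy.

**Example 1 (Broadband Excitation).** The ensemble example of [1] has $\omega\in[-1,1]$, duration $10$, initial state $e_3$ and target $(1,0,0)^T$. After rescaling time, Corollary 4.2 applies at any feasible tolerance. With $\kappa=0.01$, it produces a pulse at most one percent longer that attains the original minimum energy and tolerance up to $1/S$. As the band is widened, the work remains quasi-polynomial in $S$.

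**Example 2 (Slice Selection).** Prescribe a flip angle and a Lipschitz phase profile on the passbands, prescribe $e_3$ on the stopbands, and leave the transition bands free. This is the type of design considered in [11]. Corollary 4.2 applies at any flip angle, whether or not a semidefinite relaxation is tight.

**Example 3 (Frequency-Dependent Gates).** The proof of Theorem 4.1 uses only that each terminal error is a computable, $2$-Lipschitz function of the propagator. It therefore also covers constraints $\|U_j-U_j^f\|\le\varepsilon_j$ with arbitrary unitary targets. For a control with lead, $U_j$ is then the propagator multiplied on the right by the inverse of the free precession during the lead.

## 7. Conclusion

With one rf scale and a small fixed lead, the minimum-energy problem for Bloch ensembles can be approximated globally, for arbitrary endpoints, in randomized quasi-polynomial time. With two rf scales, even approximation within a fixed power of $N$ is NP-hard. The difference comes from the interaction between distant frequencies, which has low rank in the first case and can encode arbitrary constraints in the second.

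The constants in the algorithm are large, and we do not claim that it is practical. We have not determined whether the lead can be removed or the running time made polynomial. The hardness theorems leave open the case of a fixed flip angle such as $\pi/2$, and that of a full rectangle of parameters.

## 8. Appendix

### 8.1. Proof of Lemma 2.1

Let $I_k$ be the $k$th interval, and put $l_k=\int_{I_k}(|\omega|+|u|/2)$. The propagator over $I_k$ and the matrix $R(v_k)Z(e^{i\omega h})$ are time-ordered exponentials of skew-Hermitian generators. The two generators have the same integral, and each has total norm at most $l_k$. Each exponential differs from the identity plus this integral by at most $l_k^2/2$. Telescoping the unitary products bounds the total error by

$$\sum_kl_k^2\le h\int(2\omega^2+|u|^2/2)\le h(4\omega^2+J(u)).$$

Since $Z(0)$ is the projection onto the first coordinate, $W_{11}(0)=\prod_kR(v_k)_{11}=\prod_k\cos(|v_k|/2)$. The last assertion is the Cauchy–Schwarz inequality on each $I_k$. □

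### 8.2. Proof of Lemma 2.3

For $l\le k<j$,

$$\Pi_{jl}=\frac1M\sum_{\nu=0}^n\Big(\frac{\zeta_j}{\zeta_l}\Big)^\nu=\frac{\zeta_j^{n+1}\zeta_l^{-n}-\zeta_l}{M(\zeta_j-\zeta_l)}.$$

The numerator has rank at most two. The distance from $\zeta_l$ to $\{\zeta_j:j>k\}$ is attained at one of the two ends of that arc, and lies in $[4/M,2]$. Sort the points $\zeta_l$ by the nearer end and by the dyadic size of this distance, and split each class into boundedly many groups. We obtain $O(\log M)$ groups, each with a member $c$ such that $|\zeta_l-c|\le|\zeta_j-c|/2$ throughout the group, for all $j>k$.

On each group, truncate

$$\frac1{\zeta_j-\zeta_l}=\sum_{\nu\ge0}\frac{(\zeta_l-c)^\nu}{(\zeta_j-c)^{\nu+1}}$$

after $p$ terms. The error is at most $2^{1-p}M/4$. The resulting approximation of $\Pi_k$ has rank at most $2p$ on each group and entrywise error at most $2^{-p}$. Its error in operator norm is at most $M2^{-p}$. □

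### 8.3. Proof of Lemma 5.3

Write $v=p_0+qe^{i\Lambda t}+v_1+v_2$, where $\hat v_1=\hat v\,\mathbf 1_{|\xi|>\Omega}$. Then $\hat v_2$ is supported in $K$ and bounded by $2L^3a$, so $\|v_2\|_\infty=O(L^{-57})$.

Let $\omega=\omega_0+\xi$ with $\omega_0\in\{2\Lambda,-\Lambda\}$. The spectrum of $(v-v_2)e^{-i\omega t}$ avoids $(-\Lambda/2,\Lambda/2)$. Dividing its transform by $i$ times the frequency defines a continuous antiderivative $G$ with $\|G\|_2=O(\sqrt L/\Lambda)$. There is therefore a point $t_0\in[-L-L^{24},-L]$ with $G(t_0)=O(L^{-23})$. For $t\in[-L,0]$,

$$F(t)=G(t)-G(t_0)+\int_{t_0}^tv_2(t')e^{-i\omega t'}dt'=G(t)+O(L^{-23}).$$

Freezing the divisor on each of the two bands gives

$$G_0=ie^{-i\omega t}\Big(\frac{p_0}{\omega_0}+\frac{qe^{i\Lambda t}}{\omega_0-\Lambda}\Big).$$

The multiplier changes by $O(L^2/\Lambda^2)$, and $\|\hat p_0\|_1+\|\hat q\|_1=O(L^{3/2})$. By the Cauchy–Schwarz inequality, $v_1$ contributes $O(\sqrt{L/\Omega})$ to $G$. Hence

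$$\|G-G_0\|_\infty=O(L^{-20.5}),\qquad\|G_0\|_\infty=O(L^{-10.5}).$$

Since $\|v\|_1\le L$,

$$\Gamma_v(\omega)=-\int\bar v\,e^{-i\omega t}\Big(\frac{p_0}{\omega_0}+\frac{qe^{i\Lambda t}}{\omega_0-\Lambda}\Big)^2dt+O(L^{-30}).$$

The factor multiplying $\bar v$ has $L^1$ norm $O(L/\Lambda^2)$, so $v_2$ contributes less than the error term. Its three summands have spectra within $5L^2$ of $-\omega_0$, $\Lambda-\omega_0$ and $2\Lambda-\omega_0$. In particular, they are orthogonal to $v_1$.

If $\omega_0=2\Lambda$, only the third summand meets the spectrum of $p_0+qe^{i\Lambda t}$, and it gives $-\Lambda^{-2}\widehat{q^2p_0}(\xi)$. If $\omega_0=-\Lambda$, only the first does, and it gives $-\Lambda^{-2}\widehat{p_0^2\bar q}(\xi)$. Replacing $p_0$ by $p$ has a negligible effect. □

### 8.4. Proof of Lemma 5.5

Fix $\omega=\omega_e$ and put

$$G(t)=\sum_{k\ne\omega}\frac{v_ke^{i(k-\omega)t}}{i(k-\omega)},\qquad\text{so that}\qquad F=G-G(0)+v_\omega(t+2\pi).$$

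The sum in (5.7), and also its term $k=\omega$, are $O(\Omega^{-3}/\rho)$. Deleting $\rho$ from the other denominators changes the sum by $O(\rho\|v\|_2)$. Hence $G(0)=O(\Omega^{-0.7})$.

Let $G_{\mathcal I}$ be the part of $G$ with $k\in\mathcal I$. The other coefficients with $|k|\le\Omega$ are $O(\Omega^{-3})$, and those with $|k|>\Omega$ are divided by at least $\Omega/2$. Thus $\|F-G_{\mathcal I}\|_2=O(\Omega^{-0.7})$ on $[-2\pi,0]$. Each of $\|f\|_2$, $\|F\|_\infty$ and $\|G_{\mathcal I}\|_\infty$ is $O(\Omega^{0.3})$, so

$$\Gamma_v(\omega)=\int\bar fG_{\mathcal I}^2+O(\Omega^{-0.1}).$$

Only coefficients $v_l$ with $|l|\le\Omega$ enter this integral, and those with $l\notin\mathcal I$ contribute $O(\Omega^{-1})$. Therefore

$$\Gamma_v(\omega)=-2\pi\sum_{\substack{k,l,m\in\mathcal I\\k-l+m=\omega}}\frac{v_k\bar v_lv_m}{(k-\omega)(m-\omega)}+O(\Omega^{-0.1}).$$

The tones and $\omega$ are even, and the other elements of $\mathcal I$ are odd. A triple in the sum thus has zero or two odd entries. Two are impossible, because the odd elements and $\omega$ are $O(L^{10})$, while every tone exceeds $\Lambda/2$.

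For three tones, comparison of the multiples of $\Lambda$ forces $l$ to be a $y$-tone, and $\{k,m\}$ to consist of an $x$-tone and a $z$-tone. The triples are therefore the monomials of $e$, each counted twice. Each denominator equals $3\Lambda^2(1+O(1/L))$, and $\Lambda^2\Omega^{-0.1}=O(L^{-6})$. The normalization of the unknowns gives the claim. □
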